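# Exploiting Likelihood Misspecification in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Thompson sampling for online learning to rank (LTR) treats clicks as Gaussian observations, with a variance $\sigma^2$ that the designer must choose. The usual advice for such misspecified models is to make $\sigma$ large. We determine the worst-case Bayes regret of this algorithm in the cascade model for every $\sigma\le1$, up to logarithmic factors, and find that on long lists $\sigma$ should be small. With $L$ items, $K$ positions and $T$ rounds, a variance of order $(\ln T)/K$ gives the near-optimal regret $\tilde O(\sqrt{LT})$ under every true prior. For long lists the threshold is sharp. It is $(\frac32-\sqrt2)(\ln T)/K$ if the list is sorted by posterior samples and $\frac1{16}(\ln T)/K$ if it is shuffled. We also show that no choice of variance removes the dependence on $K$ in the linear model.

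## 1 INTRODUCTION

In online learning to rank, an agent repeatedly shows $K$ out of $L$ items to a user and learns from the clicks. In the *cascade model* (Kveton et al., 2015), the user reads the list from the top and clicks on the first attractive item. The minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{LT})$ (Vial et al., 2022).

Bayesian rankers can benefit from an accurate prior (Kveton et al., 2022), but one is rarely available. Azizi et al. (2023) therefore proposed running Thompson sampling (TS) with a model that is known to be wrong: a standard normal prior, and a Gaussian likelihood of variance $\sigma^2$ for the binary clicks. Their algorithm leaves open both the value of $\sigma$ and the order in which the selected items are shown.

We ask which wrong variance is best. The literature suggests that none is good. An understated variance causes polynomial regret (Fan and Glynn, 2021). A width that is valid for all Bernoulli rewards costs UCB a factor $\sqrt K$, which led Vial et al. (2022) to argue that cascading algorithms should adapt to each item's variance.

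It turns out that one fixed variance is enough. A small $\sigma$ is overconfident only about very attractive items. Such an item can be kept off the list only by $K$ other attractive items, and then the user is almost sure to click anyway. Our contributions are:

- In Section 3.1, we give matching upper and lower bounds on the worst-case Bayes regret of Gaussian TS, simultaneously in $\sigma$, $K$, $L$ and $T$ (Theorem 1).
- In Section 3.2, we identify a variance that achieves $\tilde O(\sqrt{LT})$ regret (Corollary 2). The best published bounds for TS that we know of are larger by a factor $\sqrt K$, even when the algorithm has the true prior.
- We compute the regret exponent below the critical variance. There, shuffling the list is polynomially better than sorting it (Corollary 3).
- In Section 3.3, we show that linear TS has regret $\Omega(\sqrt{KT})$ in two dimensions, however its posterior is scaled (Theorem 4).

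## 2 SETTING

The items have unknown attraction probabilities $\nu\in[0,1]^L$. At round $t$ the agent displays an ordered list $A_t$ of $K$ distinct items. Each item $i$ is attractive independently with probability $\nu_i$. The user examines the list up to the first attractive item, which is clicked, or to the end if there is none. The agent observes only the examined items. We write $O_{i,t}$ for the indicator that item $i$ is examined.

A list $A$ receives no click with probability $q(A)=\prod_{i\in A}(1-\nu_i)$. If $A^*$ minimizes $q$, the regret at round $t$ is $\mathcal R_t=q(A_t)-q(A^*)$. Since the true prior $P$ is unknown, we study
$$\mathcal{BR}^*(T)=\sup_P\ \mathbf E_{\nu\sim P}\,\mathbf E\Big[\sum_{t=1}^T\mathcal R_t\Big].$$
This also equals the worst-case frequentist regret.

Throughout, $\ell=1+\ln T$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ and $\tilde\Theta$ also hide fixed powers of $\ell$. In the non-contextual setting we assume $5K\le L\le T$ and $0<\sigma\le1$.

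## 3 THOMPSON SAMPLING WITH A MISSPECIFIED VARIANCE

### 3.1 Non-contextual LTR

Algorithm 1 is the Gaussian TS algorithm of Azizi et al. (2023) with their default prior $\mathcal N(0,1)$. We only make the display order explicit.

> **Algorithm 1: Gaussian TS with assumed variance $\sigma^2$**
>
> For $t=1,\dots,T$:
> 1. For each item $i$, examined $n_i$ times and clicked $S_i$ times so far, set $m_i=\dfrac{S_i}{n_i+\sigma^2}$ and $s_i^2=\dfrac{\sigma^2}{n_i+\sigma^2}$.
> 2. Draw $\tilde\nu_i\sim\mathcal N(m_i,s_i^2)$ independently, and select the $K$ items with the largest samples.
> 3. Display them in decreasing order of their samples (**sorted**) or in uniformly random order (**shuffled**).

**Algorithm 1 Analysis:** For an attraction level $y\in(0,\frac12]$, define
$$a(y)=\frac{\sigma^2}{y(1-y)},\qquad w(y)=(1-y)^{K-1},\qquad N(y)=Ty\,w(y).$$
Thus $a(y)$ is the ratio of assumed to true variance. If all items have attraction $y$, then $N(y)$ is the expected number of clicks at the last position. Let $H(y)=N(y)$ for the sorted order and $H(y)=Ty$ for the shuffled order, and set
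$$\varphi(y)=\frac{K\,N(y)}{(1+H(y))^{a(y)}},\qquad \Phi=\sup_{0<y\le1/2}\varphi(y).$$

**Theorem 1 (Algorithm 1 Regret).** *For each of the two orders,*
$$\mathcal{BR}^*(T)=\tilde\Theta\Big(\min\{T,\ \sigma\sqrt{KLT}\}+\Phi\Big).$$
*The upper bound for the sorted order holds for every ordering rule.*

The proof is in Appendix A. The first term is the cost of exploration. The second is the cost of good items that are abandoned after an unlucky start.

Informally, an item at level $y$ is abandoned when its sample beats the competition with probability below $1/H(y)$. A start this unlucky has probability about $H(y)^{-a(y)}$. It costs about $N(y)$ clicks and can happen to any of $K$ items. The order matters because a sorted list can put a returning item near the bottom, where it is seldom examined.

For constant $\sigma^2\ge\frac18$, including the usual $\sigma^2=\frac14$, the theorem gives $\tilde\Theta(\min\{T,\sqrt{KLT}\})$. The usual choice therefore does lose a factor $\sqrt K$.

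### 3.2 The Critical Variance

Define an exponent $\alpha(\kappa)$ and a constant $\kappa^*$ with $\alpha(\kappa^*)=\frac12$ as follows.

| Order | $\alpha(\kappa)$ | $\kappa^*$ |
|---|---|---|
| sorted | $(1-\sqrt\kappa)^2$ | $\frac32-\sqrt2\approx0.086$ |
| shuffled | $1-2\sqrt\kappa$ | $\frac1{16}$ |

**Corollary 2 (Near-Optimal Regret).** *If $\sigma^2=\min\{\frac18,\ \kappa^*(\ln T)/K\}$, then $\mathcal{BR}^*(T)=\tilde O(\sqrt{LT})$.*

This matches the $\Omega(\sqrt{LT})$ lower bound of Vial et al. (2022, Theorem 1), which holds for every algorithm when $T\ge L$ and $L/K$ is an integer of at least 4. The algorithm needs neither the true prior nor a variance estimate. The next result shows that the constants $\kappa^*$ and $\frac18$ cannot be lowered.

**Corollary 3 (Regret Exponents).** *Let $T\to\infty$.*

1. *Suppose that $L=T^{o(1)}$, $K/\ln T\to\infty$, and $\sigma^2=\kappa(\ln T)/K$ for a fixed $\kappa>0$. Then $\mathcal{BR}^*(T)=T^{\alpha(\min\{\kappa,\kappa^*\})+o(1)}$.*
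2. *If $K$, $L$ and $\sigma$ are fixed, then $\mathcal{BR}^*(T)=T^{\max\{1/2,\,1-4\sigma^2\}+o(1)}$.*

For example, at $\kappa=\frac1{16}$ shuffling gives regret $T^{1/2+o(1)}$, while sorting gives $T^{9/16+o(1)}$.

Azizi et al. (2023, Theorem 1) state the bound $22K\sqrt{LT}$ with no condition on $\sigma$. Their proof uses that $\tilde\nu$ and $\nu$ have the same law given the history, which fails when the model is misspecified. By part 2, that bound cannot hold for all true priors when $\sigma^2<\frac18$. For $\sigma^2\ge\frac18$, Theorem 1 improves it by $\sqrt K$, up to logarithms.

### 3.3 Linear Contextual LTR

Now suppose item $i$ has a feature vector $x_{i,t}$ and attraction probability $x_{i,t}^\top\theta$. Let $Y_{i,t}$ be its click indicator. The linear TS algorithm of Azizi et al. (2023, Algorithm 2) computes
$$V_t=\lambda I+\sum_{s<t}\sum_iO_{i,s}x_{i,s}x_{i,s}^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}\sum_iO_{i,s}x_{i,s}Y_{i,s}.$$
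It draws $\tilde\theta_t\sim\mathcal N(\hat\theta_t,\beta_t^2V_t^{-1})$ and displays the $K$ items with the largest $x_{i,t}^\top\tilde\theta_t$. Here rescaling the posterior does not remove the factor $\sqrt K$.

**Theorem 4 (Linear TS).** *Let $K\ge4$ and $L\ge2K$, and let $T/K$ exceed an absolute constant. There are $\theta\in\mathbb R^2$ and a fixed sequence of features, all of norm at most one, on which linear TS has expected regret $\Omega(\sqrt{KT})$. This holds for every $\lambda\in(0,1]$, every history-dependent choice of $\beta_t$, and every ordering rule.*

We prove this in Appendix B. Unweighted least squares carries the noise of attractive items over to later rounds in which all items are unattractive.

## 4 RELATED WORK

**Cascading bandits:** Vial et al. (2022) and X. Liu et al. (2022) obtain $\tilde O(\sqrt{LT})$ regret with variance-aware UCB algorithms. The former also show that CascadeUCB1 has regret $\Omega(\sqrt{KLT})$. Our bound on the estimation error follows their use of the small variance of unattractive items.

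For TS, Zhong et al. (2021) prove a frequentist bound of $\tilde O(\sqrt{KLT})$, using empirical variances and a single Gaussian draw shared by all items. Kveton et al. (2022) prove a Bayes bound of the same order under the true prior.

**Gaussian TS:** Agrawal and Goyal (2013) bound the chance of passing over a good arm in terms of the chance of playing it, and Zhong et al. (2021) use such a comparison in the cascade model. We use this idea in both our upper and lower bounds. Y. Liu et al. (2022) analyze Gaussian agents in Bernoulli bandits when the Gaussian model is sufficiently diffuse. Huang et al. (2026) give worst-case bounds for Gaussian TS in sleeping semi-bandits.

**Under-exploration:** Polynomial regret caused by overconfidence is known in ordinary bandits (Salomon et al., 2011; Honda and Takemura, 2014; Fan and Glynn, 2021). Fan and Glynn identify an unlucky start of the best arm as the mechanism, and part 2 of Corollary 3 is in the spirit of their results. Ben Yahmed et al. (2026) study LinUCB with undersized confidence sets. What is new here is the interaction with the list length, which makes overconfidence useful.

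**Display order:** Kveton et al. (2015) observed experimentally that reversing the list can reduce regret, and Combes et al. (2015) study which position to use for exploration. We know of no earlier result in which the order changes the exponent of the worst-case regret.

## 5 CONCLUSION

We determined the worst-case Bayes regret of Gaussian TS in the cascade model as a function of its assumed variance. The factor $\sqrt K$ in the regret of the usual version comes from that variance, and it can be removed without knowing the prior.

The powers of $\ell$ in our proofs are large, especially in the lower bound, so the thresholds should be read as asymptotic statements. Sharper logarithmic factors and an empirical study are left for future work. It would also be interesting to extend Theorem 1 to informative Gaussian priors and to other click models.

## A GAUSSIAN TS PROOFS

We give each item an independent *tape* of i.i.d. Bernoulli($\nu_i$) entries, and its $n$th examination reads the $n$th entry. This does not change the law of the process. We drop the round index from $n_i,m_i,s_i,\tilde\nu_i$, and the argument $y$ from $a,w,N,H$.

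Let $Q$ be the upper tail of $\mathcal N(0,1)$. For $z\ge0$,
$$\frac{e^{-z^2/2}}{1+z}\lesssim Q(z)\le e^{-z^2/2},\qquad zQ(z)\le\tfrac12 .$$
Let $v(x)=x(1-x)$ for $x\le\frac12$ and $v(x)=\frac14$ otherwise. Then $v$ is nondecreasing, $v(x)/x$ is nonincreasing, and $x^2/4\le v(x)\le x$.

Since $N\le T/K$ and $H\ge N$,
$$a(y)\ge\tfrac12\quad\Longrightarrow\quad\varphi(y)\le K\sqrt N\le\sqrt{KT}.\tag{1}$$
At $y=1/(2K)$ we have $KN\ge T/4$, $a\le4\sigma^2K$ and $1+H\le e^\ell$. Hence
$$\sigma^2K\ell\le1\quad\Longrightarrow\quad a\big(\tfrac1{2K}\big)\le\tfrac4\ell\ \text{ and }\ \varphi\big(\tfrac1{2K}\big)\ge\frac{T}{4e^4}.\tag{2}$$

### A.1 Upper Bound in Theorem 1

The regret is at most $T$, so by (2) we may assume $\sigma^2K\ell\ge1$. It then suffices to prove, for each $\nu$,
$$\mathbf E\sum_t\mathcal R_t\lesssim\sqrt{\ell(1+\sigma^2K)LT}+L\ell^2+\ell^{10}\big(\sqrt{KT}+\Phi\big).\tag{3}$$
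In the case $H=N$, we use no property of the ordering rule.

**Step 1: Decomposition.** Let $\xi$ be the $K$th largest sample at round $t$, and let $\bar\xi$ be its projection onto $[0,1]$. Put $\nu_i'=\max\{\nu_i,\bar\xi\}$ and $q'=\prod_{i\in A_t}(1-\nu_i')$. Let $W$ be the product of $1-\nu'_i$ over the $K-1$ items with the largest samples.

Let $o_i$ be the probability that $i$ is examined, given the ordered list. Telescoping along the list, as in Kveton et al. (2015), gives
$$q(A_t)-q'\le\sum_{i\in A_t}o_i(\nu_i'-\nu_i)\le\sum_{i\in A_t}o_i\min\{1,|\tilde\nu_i-\nu_i|\}.\tag{4}$$
If $\bar\xi<1$, then
$$q(A^*)\ge q'\prod_{j\in A^*\setminus A_t}\frac{1-\nu_j}{1-\bar\xi}\ge q'-\frac{q'}{1-\bar\xi}\sum_{j\in A^*\setminus A_t}(\nu_j-\bar\xi)_+ .$$
Since $q'\le(1-\bar\xi)W$, we obtain
$$q'-q(A^*)\le\sum_{j\in A^*}U_{j,t},\qquad U_{j,t}=\mathbf 1\{j\notin A_t\}\,W(\nu_j-\bar\xi)_+ .\tag{5}$$
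This also holds when $\bar\xi=1$, because then $q'=0$.

**Step 2: Estimation error.** Define
$$\Xi=\mathbf E\sum_{t,i}O_{i,t}\Big(\min\{1,|\tilde\nu_i-\nu_i|\}+|m_i-\nu_i|+s_i\Big).$$
The bracket is at most 3. By Bernstein's inequality, the Gaussian tail bound and a union bound, with probability at least $1-T^{-2}$ it is
$$\lesssim\sqrt{\frac{(\nu_i+\sigma^2)\ell}{n_i+1}}+\frac{\ell}{n_i+1}\qquad\text{for all }i,t.$$
Let $T_i$ be the total number of examinations of item $i$. Then $\sum_iT_i\le KT$. Also $\mathbf E\sum_i\nu_iT_i\le T$, since this is the expected number of clicks. Summing over examinations and applying Cauchy–Schwarz,
$$\Xi\lesssim\mathbf E\sum_i\sqrt{(\nu_i+\sigma^2)\ell T_i}+L\ell^2\le\sqrt{\ell(1+\sigma^2K)LT}+L\ell^2 .$$
The total expected contribution of (4) is at most $\Xi$.

**Step 3: A fixed optimal item.** Fix $j\in A^*$ with $\nu_j>0$. Redefine $\xi$ and $W$ using only the items other than $j$. This leaves $U_{j,t}$ unchanged, and $j\notin A_t$ exactly when $\tilde\nu_j<\xi$.

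Let $\mathcal F_t$ consist of the history, the current samples of the other items, and the whole tape of $j$. Put $z=(\xi-m_j)/s_j$ and $p_t=\mathbf P(O_{j,t}=1\mid\mathcal F_t)$. With probability $Q(z)$, item $j$ is displayed together with the $K-1$ items that define $W$. Therefore
$$p_t\ge WQ(z).\tag{6}$$
When $z\le0$,
$$\mathbf E[U_{j,t}\mid\mathcal F_t]\le W\big(|m_j-\nu_j|+|z|s_j\big)Q(|z|)\le\big(|m_j-\nu_j|+s_j\big)p_t .$$
Summed over $j$ and $t$, these terms contribute at most $\Xi$.

Let $X$ be the deviation statistic of item $j$ from Lemma 8. The event $X>3\ell$ and the rounds with $W<1/T$ contribute $O(1)$ for each $j$. It remains to bound $\sum W\Delta$, where $\Delta=\nu_j-\xi$, on the event $X\le3\ell$ and over the rounds with
$$0\le m_j<\xi<\nu_j,\qquad W\ge1/T .$$

In these rounds $K\xi\le\ell$, because $W\le(1-\xi)^{K-1}$. Group the rounds by the value of
$$y=\min\Big\{\frac12,\ \frac{\lceil2K\xi\rceil}{2K}\Big\}.$$
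There are $O(\ell)$ groups. In each group $Ky\le2\ell$, $v(\xi)\le v(y)$, and $W\le(1+1/K)^{K-1}w\le ew$.

**Step 4: Two inequalities for one group.** Fix a group, and let all sums run over its rounds. Write $\mathbf E^j$ for expectation given the tape of $j$, and let $\gamma=N/H\le1$. We claim that $WQ(z)\lesssim\ell\gamma p_t$.

For $H=N$ this follows from (6). For the shuffled order, $\gamma=w$. The other displayed items have total attraction at most $-\ln W\le\ell$, so Lemma 9 gives $p_t\ge Q(z)/(2\ell)$. The claim follows from $W\le ew$.

Since $\Delta\le\nu_j-m_j$ and $X\le3\ell$, we have $\Delta^2\lesssim\nu_j\ell/(n_j+1)$. Each value of $n_j$ occurs in at most one examination of $j$, so
$$\mathbf E^j\sum WQ(z)\Delta^2\lesssim\gamma\nu_j\ell^3 .$$
Consequently, if $h\le\ell$ depends only on the tape of $j$ and $z^2/2\le h$ throughout the group, then
$$\mathbf E^j\sum W\Delta^2\lesssim\gamma\nu_j\ell^4e^h.\tag{7}$$

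Next, $(\xi-m_j)/(\nu_j-m_j)\le\xi/\nu_j$. The definition of $X$ and the monotonicity properties of $v$ give
$$\frac{z^2}2\le X\,\frac{v(\nu_j)}{\sigma^2}\,\frac{\xi^2}{\nu_j^2}\le X\,\frac{v(\xi)}{\sigma^2}\,\frac{\xi}{\nu_j}\le\frac Xa\cdot\frac{\xi}{\nu_j}.\tag{8}$$

**Step 5: The cost of one group.** Let $C=\mathbf E^j\sum W\Delta$. We always have $C\le ewT\nu_j$.

*Case $\nu_j\le2y$.* Here $C\lesssim N$, and by (8) we may take $h=X/a$. If $e^h\le H$, then Cauchy–Schwarz and (7) give
$$C^2\lesssim wT\cdot\gamma\nu_j\ell^4e^h\lesssim\ell^4N^2e^h/H .$$
Combining the two bounds, with $b=\min\{a,\frac12\}$,
$$C\lesssim\ell^2N\min\Big\{1,\sqrt{\tfrac{e^h}{1+H}}\Big\}\le\frac{\ell^2Ne^X}{(1+H)^{b}}\le\ell^2e^X\Big(\sqrt{T/K}+\Phi/K\Big).$$

*Case $\nu_j>2y$.* Here $y<\frac12$, so $\xi\le y$ and $\Delta\ge\nu_j/2$. Put $r=\nu_j/y$. By (8) we may take $h=X/(ar)$. We have $C\lesssim\gamma rH$ and $rH\le T$. Applying $\Delta\le2\Delta^2/\nu_j$ and (7) when $e^h\le rH$, we get
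$$C\lesssim\ell^4\gamma\min\{e^{X/(ar)},\,rH\}.$$
If $ar\ge1$, the right side is at most $\ell^4e^X$. Otherwise $r<1/a\le yK\ell\le2\ell^2$, and
$$\gamma\min\{e^{X/(ar)},rH\}\le\gamma e^X(rH)^{1-ar}\le re^X\gamma(1+H)^{1-a}\le2\ell^2e^X(1+\Phi/K).$$

In both cases $C\lesssim\ell^6e^X(\sqrt{T/K}+\Phi/K)$. Lemma 8 gives $\mathbf E[e^X\mathbf 1\{X\le3\ell\}]\lesssim\ell^3$. Summing over the $O(\ell)$ groups and the $K$ items of $A^*$ proves (3). ∎

### A.2 Lower Bound in Theorem 1

**Lemma 5.** $\mathcal{BR}^*(T)\gtrsim K$.

**Lemma 6 (Exploration).** $\mathcal{BR}^*(T)\gtrsim\min\{T,\sigma\sqrt{KLT}\}$.

**Lemma 7 (Abandoned Items).** *Suppose that $T$ exceeds an absolute constant, $a(y)\le\frac12$ and $N(y)\ge\ell^6$. Then $\mathcal{BR}^*(T)\ge\ell^{-O(1)}\varphi(y)$.*

These lemmas imply the lower bound. For bounded $T$, Lemma 5 suffices because $\Phi\le T$. For large $T$, Lemmas 5 and 7 cover every $y$ with $a(y)\le\frac12$. The other $y$ have $\varphi(y)\le\sqrt{KT}$ by (1). That quantity is covered by Lemma 6 if $\sigma^2K\ell\ge1$, and otherwise by the level $y=1/(2K)$ in (2).

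*Proof of Lemma 5.* Let each item independently be *good*, with $\nu_i=1/(2K)$, with probability $\frac12$, and let $\nu_i=0$ otherwise. By considering $K$ disjoint groups of five items, the optimal list has at least $31K/32$ good items in expectation.

An item that has never been clicked is good with posterior probability at most $\frac12$. Before any round $t\le\lceil K/8\rceil$, at most $K/8$ items have been clicked. So $A_t$ has at most $5K/8$ good items in expectation. Each missing good item costs at least $1/(4K)$, so each of these rounds has expected regret $\Omega(1)$. ∎

*Proof of Lemma 6.* Let $\eta=\frac\sigma2\sqrt{L/(KT)}$ and $\Delta=\min\{\eta/2,\,1/(2K)\}$. Give $K$ good items attraction $\Delta$, and give the remaining bad items attraction $0$.

In any round, the $K$ least examined bad items have $n_i\le2KT/L$, and hence $s_i\ge\eta$. Let $B$ be the number of them with samples above $\eta$. Given the history, $B$ has mean at least $Q(1)K$.

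Let $G$ be the number of good items with samples above $\eta$. The running means of a tape form a reverse martingale. By Doob's inequality, a good item ever has $m_i>\eta$ with probability at most $\Delta/\eta\le\frac12$. Thus $\mathbf E[K-G]\ge K/4$.

The list contains at least $\min\{B,K-G\}\ge B(K-G)/K$ bad items. Since $B$ and $G$ are independent given the history, this number has mean at least $Q(1)K/4$. Each bad item costs at least $\Delta/2$, so the total regret is $\gtrsim TK\Delta$. ∎

*Proof of Lemma 7.* All $o(1)$ terms below are as $T\to\infty$, uniformly in the other parameters. The assumption on $N$ implies $Ky\le\ell$. Write $v=v(y)\in[y/2,y]$, and set
$$d=\frac y{\ell^2},\qquad\delta=\frac y{\ell^6},\qquad u=\frac{\ln\ell}{a},\qquad K'=\Big\lceil\frac K\ell\Big\rceil,\qquad k=\Big\lceil\frac1y\Big\rceil,$$
$$M_1=\Big\lceil\frac{400v\ln\ell}{d^2}\Big\rceil,\qquad M_2=2M_1+\Big\lceil\frac{2\sigma^2\ln(1+H)}{d^2}\Big\rceil,\qquad M_3=\Big\lceil\frac{v\ell^4}{d^2}\Big\rceil .$$
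Then $u\ge\ln\ell$, $M_2\lesssim\ell^5/y$ and $M_3\lesssim\ell^8/y$.

**Step 1: The prior.** There are three kinds of items.

- $K-K'$ *leaders* have attraction $y+y/\ell$.
- $4K$ *contenders* are independently *good*, with attraction $y+\delta$, with probability $\rho=K'/(40K)$. Otherwise they have attraction $y$.
- All other items have attraction $0$.

Any $K-1$ items are all unattractive with probability at least
$$(1-y-y/\ell)^{K-1}\ge e^{-4}w.\tag{9}$$
Suppose there are at most $K'$ good contenders. A list that misses $r$ of them contains at least $r$ items of attraction at most $y$. Swapping these one at a time shows that its regret is at least $e^{-4}w\delta r$.

Fix a contender $j$. We will prove that
$$\mathbf P\big(\text{at most $K'$ contenders are good, and $j$ is absent in at least $T/2$ rounds}\ \big|\ j\text{ good}\big)\ge\frac{\ell^{-O(1)}}{(1+H)^{a}}.\tag{10}$$
Summing over $j$, the Bayes regret is then at least $4K\rho\cdot e^{-4}w\delta\cdot T/2$ times the right side of (10). This is at least $\ell^{-O(1)}\varphi(y)$, as required.

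**Step 2: Other contenders get a head start.** Call a leader or contender *safe* if its statistic from Lemma 8 satisfies $X\le4\ln\ell$. This has probability $1-O(\ell^{-2})$. Call it *reliable* in a round if $m_i\ge\nu_i-4\sqrt u\,s_i$. Since $v(\nu_i)\le2v$, a safe item is reliable in every round.

Let $\tau_i$ be the round of the $M_1$th examination of item $i$, or $\infty$ if there is none. Let $\mathcal E$ be the event that:

- (a) at least $2K$ safe contenders $i\ne j$ have $\tau_i\le\tau_j$;
- (b) at most $K/\ell$ leaders are unsafe;
- (c) fewer than $K'$ contenders other than $j$ are good;
- (d) the first $M_1$ entries of the tape of $j$ sum to at most $M_1(y+d)$.

Sort the safe contenders by $\tau_i$. All but the first $2K$ satisfy (a) in the role of $j$. The $4K$ contenders are exchangeable, so (a) has probability at least $\frac12-o(1)$. By Markov's inequality, (b) fails with probability $o(1)$ and (c) with probability at most $\frac1{10}$. By Chebyshev's inequality, (d) fails with probability $O(v/(M_1d^2))=o(1)$.

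The event $\mathcal E$ depends on the attraction and tape of $j$ only through the first $M_1$ entries. Conditioning on $j$ being good changes their law by at most $M_1\delta=o(1)$ in total variation. From now on we condition on $j$ being good, and so $\mathbf P(\mathcal E)\ge\frac13$.

**Step 3: An unlucky stretch.** Let $M=M_2-M_1$ and $c=\lfloor My-(M_1+M_2)d\rfloor$. Let $\mathcal U$ be the event that entries $M_1+1,\dots,M_2$ of the tape of $j$ sum to $c$, and that the next $k$ entries are zero. It is independent of $\mathcal E$.

Put $p=y+\delta$. Since $M_2\ge2M_1$ and $M_1d\ge\ell^2/2$,
$$|c/M-y|\lesssim d,\qquad Mp-c=(M_1+M_2)\,d\,\big(1+O(\ell^{-2})\big).$$
On $[c/M,p]$ we have $x(1-x)=v\,(1+O(\ell^{-2}))$. Moreover $(M_1+M_2)^2/M\le M_2+7M_1$. The integral formula in Lemma 10 therefore gives
$$M\,\mathrm{kl}(c/M,p)\le\big(1+O(\ell^{-2})\big)\frac{d^2}{2v}(M_2+7M_1)\le a\ln(1+H)+O(\ln\ell).$$
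Also $0<c<M$ and $c\lesssim\ell^5$, and the $k$ zeros have probability $\Omega(1)$. By Lemma 10,
$$\mathbf P(\mathcal U)\ge\ell^{-O(1)}(1+H)^{-a}.\tag{11}$$

**Step 4: Critical rounds.** In Steps 4–6 we condition on $\nu$ and on a tape of $j$ satisfying (d) and $\mathcal U$. We do not condition on (a) or (b). Let $\mathbf P_t$ also condition on the history before round $t$. Call a round *critical* if:

- $M_2\le n_j<M_2+k$;
- at least $2K$ other contenders are reliable and have $n_i\ge M_1$;
- at most $K/\ell$ leaders are unreliable.

This property is determined by the history. In a critical round $m_j\le y-d$ and $d^2/(2s_j^2)\ge400u+\ln(1+H)$. Hence, for $f\ge0$,
$$\mathbf P_t(\tilde\nu_j\ge y-d+fd)\le\exp\big(-f^2(400u+\ln(1+H))\big).\tag{12}$$

If $n_i\ge M_1$ then $d/2\ge10\sqrt u\,s_i$, and if $n_i\ge M_3$ then $d/\ell\ge\ell s_i/\sqrt a$. A reliable item $i$ therefore satisfies
$$\begin{aligned}
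\mathbf P_t(\tilde\nu_i\ge\nu_i)&\ge Q(4\sqrt u)\ge e^{-9u},\\
\mathbf P_t(\tilde\nu_i<\nu_i-d/2)&\le Q(6\sqrt u)\le\ell^{-18}&&\text{if }n_i\ge M_1,\\
\mathbf P_t(\tilde\nu_i<\nu_i-d/\ell)&\le Q(\ell/2)\le e^{-\ell^2/8}&&\text{if }n_i\ge M_3 .
\end{aligned}\tag{13}$$

**Step 5: An exchange inequality.** Fix a leader or contender $i\ne j$, and levels $b'<b$ with $y-d\le b\le\nu_i-d/\ell$. In a critical round,
$$\mathbf P_t\big(O_{j,t}=1,\ b'\le\tilde\nu_j<b,\ \tilde\nu_i<b\big)\le8\ell\,\frac{\mathbf P_t(\tilde\nu_j\ge b')\,\mathbf P_t(\tilde\nu_i<b)}{\mathbf P_t(\tilde\nu_i\ge b)}\ \mathbf P_t(O_{i,t}=1).\tag{14}$$

To prove this, let $D$ be the set of items other than $i,j$ whose samples are at least $b$. Define $G=\mathbf 1\{|D|<K\}\,q(D)$ for the sorted order and $G=\mathbf 1\{|D|<K\}$ for the shuffled order. Given the samples:

- If $\tilde\nu_j<b$, then $j$ is examined with probability at most $G$.
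- If $\tilde\nu_j<b\le\tilde\nu_i$, then $i$ is examined with probability at least $G/(4\ell)$. In the sorted order, only items of $D$ can precede $i$. In the shuffled order, apply Lemma 9 with $\Lambda=2\ell$, noting that the next entry of $j$ is zero.

Under $\mathbf P_t$, the variables $G$, $\tilde\nu_i$ and $\tilde\nu_j$ are independent, and $\mathbf P_t(\tilde\nu_j<b)\ge\frac12$. This proves (14).

Let $Z_i(b',b)$ count the critical rounds in which $i$ is reliable and the event on the left of (14) occurs. We use it in two situations.

- For $(b',b)=(-\infty,\,y-d/2)$, we count only rounds with $n_i\ge M_1$. By (13), the fraction in (14) is then at most $2\ell^{-18}$.
- For $b'\ge y-d/2$, the fraction is at most $e^{-100u+9u}\le\ell^{-18}$, by (12) and (13).

Item $i$ is examined at most $M_3$ times while $n_i<M_3$. After that, the last line of (13) applies. In both situations,
$$\mathbf E\,Z_i(b',b)\lesssim\ell^{-17}M_3+Te^{-\ell^2/8}\lesssim\ell^{-9}/y.\tag{15}$$

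**Step 6: Item $j$ is rarely examined.** We show that the expected number of critical rounds in which $j$ is examined is $o(1/y)$. Let
$$b_1=y-d/2,\qquad b_2=y-d/\ell,\qquad b_3=y+y/(2\ell).$$

First suppose $b'\le\tilde\nu_j<b$, where $(b',b)$ is $(-\infty,b_1)$ or $(b_1,b_2)$. If $j$ is displayed, fewer than $K$ items have samples of at least $b$. So at least $K$ other reliable contenders with $n_i\ge M_1$ have samples below $b$. The number of these examinations is thus at most $K^{-1}\sum_iZ_i(b',b)$, summed over the other contenders. By (15), its mean is $o(1/y)$.

Now suppose $\tilde\nu_j\ge b_2$. By (12) and $\ln(1+H)\le\ell$,
$$\mathbf P_t(\tilde\nu_j\ge b_2)\le\frac{e^2\ell^{-200}}{1+H}.\tag{16}$$
For the shuffled order $H=Ty$, so (16) sums over the rounds to $o(1/y)$. For the sorted order $H=Tyw$, and there are three cases.

1. *$\tilde\nu_j\ge b_3$.* By (12) with $f=\ell/2$, this has probability at most $e^{-\ell^2}$ in each round.
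2. *$\tilde\nu_j<b_3$, and at most $2K/\ell$ leaders have samples below $b_3$.* At least $K-1-3K/\ell$ leaders precede $j$, so it is examined with probability at most $(1-y)^{K-1-3K/\ell}\le e^6w$. By (16), these rounds contribute $O(Tw\ell^{-200}/H)=o(1/y)$.
3. *$\tilde\nu_j<b_3$, and more than $2K/\ell$ leaders have samples below $b_3$.* More than $K/\ell$ of those leaders are reliable. The number of these examinations is at most $(\ell/K)\sum_iZ_i(b_2,b_3)$, summed over the leaders. By (15), its mean is $o(1/y)$.

By Markov's inequality, with probability $1-o(1)$ item $j$ is examined in fewer than $k$ critical rounds.

By (9), the expected number of rounds in which $j$ is displayed while $n_j<M_2+k$ is at most
$$e^4(M_2+k)/w\lesssim\ell^5T/N\le T/\ell .$$
So with probability $1-o(1)$ there are fewer than $T/2$ such rounds.

**Step 7: Conclusion.** The last two probability bounds hold for every $\nu$ and every tape satisfying (d) and $\mathcal U$. Hence both conclusions hold together with $\mathcal E\cap\mathcal U$ with probability at least $(\frac13-o(1))\,\mathbf P(\mathcal U)$.

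On $\mathcal E$, every round with $M_2\le n_j<M_2+k$ comes after $\tau_j$, and is critical by (a) and (b). So $n_j$ never reaches $M_2+k$, and $j$ is displayed in fewer than $T/2$ rounds. Together with (c) and (11), this proves (10). ∎

### A.3 Proofs of Corollaries 2 and 3

Let $\Lambda=\ln(T/K)$. We claim that if $\sigma^2K\ge\kappa\Lambda$ with $0<\kappa\le\kappa^*$, then
$$\Phi\lesssim\ell K\,(T/K)^{\alpha(\kappa)}.\tag{17}$$
Levels with $a\ge\frac12$ or $N\le1$ have $\varphi\le\sqrt{KT}$, which suffices because $\alpha(\kappa)\ge\frac12$. For the other levels, put $x=Ky$. Then $x\le\ell$, $w\le2e^{-x}$ and $\kappa\Lambda/x\le a<\frac12$. For the sorted order,
$$\varphi/K\le N^{1-\kappa\Lambda/x}\lesssim\ell\exp\big(\Lambda+\kappa\Lambda-x-\kappa\Lambda^2/x\big).$$
For the shuffled order,
$$\varphi/K\le w\,(Ty)^{1-\kappa\Lambda/x}\lesssim\ell\exp\big(\Lambda-x-\kappa\Lambda^2/x\big).$$
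Now (17) follows from $x+\kappa\Lambda^2/x\ge2\sqrt\kappa\,\Lambda$.

In Corollary 2 we have $\sigma^2K\le\ell$, so the first term of Theorem 1 is $\tilde O(\sqrt{LT})$. Also $\Phi\lesssim\ell\sqrt{KT}$, by (1) if $\sigma^2=\frac18$ and by (17) otherwise.

In both parts of Corollary 3, the first term of Theorem 1 is $T^{1/2+o(1)}$. In part 1, applying (17) with $\min\{\kappa,\kappa^*\}$ gives the upper bound. For the lower bound when $\kappa<\kappa^*$, take $y=\sqrt\kappa\,(\ln T)/K\to0$. Then $a\to\sqrt\kappa$, $w=T^{-\sqrt\kappa+o(1)}$ and $Ty=T^{1+o(1)}$, so $\varphi(y)=T^{\alpha(\kappa)+o(1)}$.

In part 2, $a(y)\ge4\sigma^2$ for all $y$, so $\Phi\le K(1+T)^{(1-4\sigma^2)_+}$. On the other hand, $\varphi(\frac12)=T^{1-4\sigma^2+o(1)}$. ∎

## B LINEAR TS PROOF

*Proof of Theorem 4.* Let $n=\lfloor T/K\rfloor$ and $\theta=(\frac12,\ \frac12+n^{-1/2})$. In rounds $1,\dots,n$ all features equal $e_1$, and in rounds $n+1,\dots,2n$ they all equal $e_2$. Afterwards each feature is $e_1/K$ or $e_2/K$, with at least $K$ items of each kind.

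The matrix $V_t$ is diagonal. For each coordinate $h\in\{1,2\}$,
$$\hat\theta_{t,h}-\theta_h=\frac{Z_{t,h}-\lambda\theta_h}{(V_t)_{hh}},\qquad Z_t=\sum_{s<t}\sum_iO_{i,s}\,x_{i,s}\big(Y_{i,s}-x_{i,s}^\top\theta\big).$$

The first two phases read prefixes of independent Bernoulli($\theta_1$) and Bernoulli($\theta_2$) sequences. By Donsker's theorem, with probability bounded away from zero, both of the following hold at every length in $[n,3n]$:

- the centered partial sum of the first sequence is at least $10\sqrt n$;
- the centered partial sum of the second lies in $[-20\sqrt n,-10\sqrt n]$.

Condition on this event. For large $n$, each sequence has at least $n$ ones among its first $3n$ entries. Each round reads at least one entry and never reads past a one. So each phase reads between $n$ and $3n$ entries.

Fix $t>2n$. In each coordinate, the later increments of $Z_t$ form a martingale of variance at most $KT\cdot K^{-3}\le n$. By Chebyshev's inequality, with probability at least $\frac12$ both are at most $2\sqrt n$ in absolute value. Also $(V_t)_{11}\le1+3n+T/K\le5n$. In that case
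$$\hat\theta_{t,1}\ge\theta_1+\frac{8\sqrt n-1}{5n}>\theta_2>\hat\theta_{t,2}.$$

The sample is symmetric about $\hat\theta_t$, so $\tilde\theta_{t,1}>\tilde\theta_{t,2}$ with conditional probability at least $\frac12$. The algorithm then displays only items with feature $e_1/K$, and its regret in that round is
$$(1-\theta_1/K)^K-(1-\theta_2/K)^K\ge n^{-1/2}/e .$$
There are at least $T/2$ rounds with $t>2n$, so the expected regret is $\gtrsim T/\sqrt n\ge\sqrt{KT}$. ∎

## C TECHNICAL TOOLS

**Lemma 8 (Lower Deviations).** *Let $S_n$ be the partial sums of a Bernoulli($p$) tape with $p>0$, and let*
$$X=\max_{0\le n\le T}\ \frac{n+\sigma^2}{2v(p)}\Big(p-\frac{S_n}{n+\sigma^2}\Big)_+^2 .$$
*Then $\mathbf P(X>x)\le e^5\ell^2e^{-x}$ for $0\le x\le3\ell$, and $\mathbf E[e^X\mathbf 1\{X\le3\ell\}]\lesssim\ell^3$.*

*Proof.* We use a standard peeling argument. Tilting a Bernoulli($p$) variable $Y$ downward gives variance at most $v(p)$. Hence $\mathbf E e^{\zeta(p-Y)}\le e^{\zeta^2v(p)/2}$ for $\zeta\ge0$. By Doob's inequality, for $g>0$ and $b\ge1$,
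$$\mathbf P\Big(\max_{n\le b}(np-S_n)\ge g\Big)\le e^{-g^2/(2v(p)b)}.$$
Let $X_0=\max_{1\le n\le T}(np-S_n)_+^2/(2v(p)n)$. Covering $[1,T]$ by at most $\ell^2$ intervals $[e^{i/\ell},e^{(i+1)/\ell}]$ gives
$$\mathbf P(X_0>x)\le\ell^2\exp(-xe^{-1/\ell})\le\ell^2e^{-x+x/\ell}.$$
By Cauchy–Schwarz, for $n\ge1$,
$$\frac{(np-S_n+\sigma^2p)_+^2}{n+\sigma^2}\le\frac{(np-S_n)_+^2}{n}+\sigma^2p^2 .$$
For $n=0$ the left side equals $\sigma^2p^2$. Since $p^2\le4v(p)$, we get $X\le X_0+2$. This proves the tail bound, and integrating it proves the second claim. ∎

**Lemma 9 (Shuffling).** *Suppose the other items in a shuffled list have total attraction at most $\Lambda$, where $\Lambda\ge1$. Then a given displayed item is examined with probability at least $1/(2\Lambda)$.*

*Proof.* Generate the order from independent uniform keys. Conditioning on the key $x$ of the given item, the probability is
$$\int_0^1\prod_i(1-x\nu_i)\,dx\ge\int_0^{1/\Lambda}(1-x\Lambda)\,dx=\frac1{2\Lambda},$$
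where the product runs over the other displayed items. ∎

**Lemma 10 (Ash, 1965, Lemma 4.7.1).** *Let $\mathrm{kl}(r,p)=\int_r^p\frac{x-r}{x(1-x)}\,dx$ be the Bernoulli relative entropy. For $p\in(0,1)$ and integers $0<c<M$,*
$$\mathbf P\big(\mathrm{Bin}(M,p)=c\big)\ge\frac{\exp\big(-M\,\mathrm{kl}(c/M,p)\big)}{\sqrt{8c\,(1-c/M)}}.$$
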